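# Polynomial-Time Regret Ratio Minimization for Many Objectives and Few Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization (RRM) asks for $k$ feasible solutions that together come close to the optimum of every nonnegative weighted sum of $d$ submodular objectives. Existing methods for competing with the best $k$ solutions take time exponential in $d$. We remove this dependence. Let $1-h$ be the optimal maximum regret ratio (MRR) of $k$ solutions, and let an $\alpha$-approximate oracle for weighted sums be given. For fixed $k$, $\alpha$ and error $\lambda$, our PEEL-RRM algorithm runs in time polynomial in $d$ and returns $O(\log d)$ solutions with MRR at most $1-\alpha^3h^2+12\lambda$. For monotone objectives under a cardinality constraint $r\ge 2\lambda^{-3}d\ln d$, it attains this bound with $\alpha=1-1/e$ using at most $k$ solutions.

Among algorithms that obtain solutions only from the oracle, $\alpha^3h^2$ is optimal once $k\ge 4/(\alpha h)+3$: beating it with $O(\log d)$ solutions takes $2^{\Omega(d/\log d)}$ calls. In the same model, even with an exact oracle, logarithmic output size is necessary, and for small $\lambda$ the exponent in our $O(d^{k+1}\log d)$ calls is optimal up to an additive constant. Finally, for a sufficiently large constant $k$, it is NP-hard to improve on $h^2$ even for modular objectives with a nearly exact oracle.

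## Introduction

Many subset selection tasks are judged by several submodular objectives. In fair influence maximization, for instance, every demographic group has its own influence function (Tsang et al. 2019). When the weights of the objectives are unknown, one can prepare a short list of solutions and let the decision maker choose. The *Regret Ratio Minimization* (RRM) problem (Soma and Yoshida 2017) seeks the list of $k$ solutions whose worst relative loss over all weights is smallest. We write $mrr_k^*$ for this loss and $h=1-mrr_k^*$ for the fraction of the optimum that the best list guarantees.

The known theory treats the number $d$ of objectives as a constant. Given an $\alpha$-approximate oracle for weighted sums, Feng and Qian (2021) bound the maximum regret ratio (MRR) by $1-\alpha+O((k-d)^{-1/(d-1)})$. The HS-RRM algorithm of Wang, Zheng, and Meng (2023) improves the exponent to $2/(d-1)$. These authors also set two further goals: to handle $k<d$, and to bound the MRR in terms of $mrr_k^*$. For the latter they state the bound $1-\alpha^2h+O(\lambda)$, where $\lambda$ is an error parameter and the benchmark consists of solutions that are optimal for some weights.

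Both goals matter most when the list is short and the objectives are many. Yet HS-RRM calls the oracle on a net of weight vectors whose size is exponential in $d$, even for $k=2$. This leaves a basic question. If a few solutions serve all weightings of many objectives, can a comparable list be found in polynomial time, and how good can it be?

### Our Results

We propose the PEEL-RRM algorithm, which runs in time polynomial in $d$ for fixed $k$, $\alpha$ and $\lambda$.

- For any constraint and any $\alpha$-approximate oracle, it returns $O(k^2\alpha^{-2}\lambda^{-4}\log d)$ solutions with MRR at most $1-\alpha^3h^2+12\lambda$ (Theorem 2).
- For monotone objectives and a cardinality constraint $r\ge 2\lambda^{-3}d\ln d$, it returns at most $k$ solutions with MRR at most $1-(1-1/e)^3h^2+6\lambda$ (Theorem 3).

Balancing all objectives at once guarantees only a fraction of order $h/k$. To our knowledge, ours are the first guarantees in time polynomial in $d$ whose loss grows with neither $k$ nor $d$. With an exact oracle, the MRR in Theorem 2 is at most $2\,mrr_k^*+12\lambda$.

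We complement the algorithm with lower bounds. The first two concern algorithms that obtain solutions only from the oracle.

- For $k\ge 4/(\alpha h)+3$, beating $\alpha^3h^2$ with $s$ solutions and $M$ calls requires $s\log M=\Omega(d)$ (Theorem 4).
- Even with an exact oracle, $\Omega(\log d)$ solutions can be necessary. Reaching an MRR below $\epsilon$ when $mrr_k^*=0$ can require $\Omega(d^{(1-\epsilon)(k-1)})$ calls (Theorem 5).
- For unrestricted algorithms and a sufficiently large constant $k$, improving on $h^2$ is NP-hard (Theorem 6).

The main idea is to examine demands on $k$ objectives at a time. These demands can always be removed one by one in such a way that each removal produces a mixture of solutions approximately serving all remaining extensions of the removed demand. The unknown optimal list guarantees that a next step exists, and the algorithm can find such a step without knowing the list.

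### Additional Related Work

Regret ratios originate in databases, where all candidates are listed explicitly (Nanongkai et al. 2010; Agarwal et al. 2017). For implicit feasible sets, the same objects appear as convex approximation sets (Diakonikolas and Yannakakis 2008; Helfrich, Ruzika, and Thielen 2023) and as portfolios (Gupta, Moondra, and Singh 2025; Kim et al. 2026). The general constructions there are exponential in $d$. Kim et al. obtain polynomial size by assuming sparse preferences, whereas we allow all weights. Barvinok (2014) approximates any symmetric convex body with polynomially many vertices, at a loss of order $\sqrt d$.

For $k=1$, RRM is max-min submodular maximization with normalized objectives. This problem is inapproximable for small budgets (Krause et al. 2008), so Theorem 3 needs some condition on $r$. For large budgets it admits a ratio close to $1-1/e$ (Udwani 2018; Spaeh and Miyauchi 2025).

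Several of our tools are known. The fitter defined below is a variant of the gap routine of Papadimitriou and Yannakakis (2000). Lemma 1 is the basis property of generalized linear programs (Amenta 1994). The removal order in Lemma 2 adapts Wegner's (1975) proof that nerves of convex sets in $\mathbb R^k$ are $k$-collapsible. Our contribution is to carry out such a collapse with only approximate access to the instance, and to determine the resulting loss.

## Preliminaries

Let $V$ be a ground set of size $n$, let $\mathcal I\subseteq 2^V$ be the feasible solutions, and let $f_1,\dots,f_d:2^V\to\mathbb R_+$ be submodular, with $d\ge2$. Write $f(X)=(f_1(X),\dots,f_d(X))$. For $w\in\mathbb R^d_+$, put $f_w(X)=\langle w,f(X)\rangle$ and $\mathrm{OPT}(w)=\max_{X\in\mathcal I}f_w(X)$. The oracle $\mathcal A$ maps $w$ to some $X\in\mathcal I$ with $f_w(X)\ge\alpha\,\mathrm{OPT}(w)$.

We denote the basis vectors by $b_i$, the indicator of $A\subseteq[d]$ by $\mathbf 1_A$, and $\sum_{i\in A}w_i$ by $w(A)$. Vector inequalities are coordinatewise. Running times count arithmetic operations, function evaluations and oracle calls.

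**Definition 1 (Regret Ratio Minimization).** *The MRR of $\mathcal S\subseteq\mathcal I$ is*
$$mrr(\mathcal S)=\max_{w\in\mathbb R^d_+:\ \mathrm{OPT}(w)>0}\Big(1-\frac{\max_{X\in\mathcal S}f_w(X)}{\mathrm{OPT}(w)}\Big).$$
*RRM minimizes it subject to $|\mathcal S|\le k$. The minimum is $mrr_k^*=1-h$.*

Rescaling an objective does not change the MRR. After $d$ oracle calls, we discard the objectives that vanish on $\mathcal I$ and rescale the others so that $f_i(\mathcal A(b_i))=\alpha$. Then $\alpha\le\mathrm{OPT}(b_i)\le1$.

For finite $P\subset\mathbb R^d_+$, let $D(P)$ be the set of nonnegative vectors dominated by a convex combination of $P$. Put $K=D(f(\mathcal I))\subseteq[0,1]^d$. A point outside $\mathrm{conv}(P)-\mathbb R^d_+$ is separated from it by a nonnegative normal vector. Hence, for $\theta\in[0,1]$,
$$mrr(\mathcal S)\le1-\theta\iff\theta K\subseteq D(f(\mathcal S)).\tag{1}$$
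In particular, the value vectors $p_1,\dots,p_k$ of an optimal list satisfy
$$hK\subseteq D(\{p_1,\dots,p_k\})\subseteq K.\tag{2}$$

Fix $\lambda\in(0,1/12)$ and set $\nu=\alpha\lambda^2/k$. In analyzing the algorithm we assume $h\ge\lambda$. Otherwise our upper bounds on the MRR exceed $1$, and our bounds on size and time do not use this assumption. Since $\alpha b_i\in K$, Eq. (2) gives $\max_jp_{ji}\ge\alpha\lambda$ for every $i$. Averaging the $p_j$ shows that $(\alpha\lambda/k)\mathbf 1\in K$, and so
$$(1-\lambda)x+\nu\mathbf 1\in K\quad\text{for all }x\in K.\tag{3}$$

We will use Helly's theorem: if finitely many convex sets in $\mathbb R^m$ have no common point, then some $m+1$ or fewer of them have none.

## The PEEL-RRM Algorithm

We first describe and analyze the algorithm in terms of one subroutine. We then implement that subroutine for general oracles and for cardinality constraints.

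### Algorithm Description

A *$(\beta,T)$-fitter*, where $0<\beta\le1$, maps each target $v\in\mathbb R^d_+$ to a nonempty multiset of at most $T$ feasible solutions. Their average value vector $F(v)$ must satisfy $F(v)\ge\beta v$ whenever $v\in K$. We store its answers, so no target is submitted twice. Call $v$ *accepted* if $F(v)\ge\beta v$. Since $F(v)$ always lies in $K$,
$$v\in K\ \Longrightarrow\ v\text{ is accepted}\ \Longrightarrow\ \beta v\in K.\tag{4}$$

Let $\Gamma=(\nu\mathbb Z\cap[0,1])^d$, and let $G$ consist of the vectors in $\Gamma$ with at most $k$ nonzero coordinates. A *$k$-restriction* of a vector keeps at most $k$ of its coordinates and sets the rest to zero. For $U\subseteq G$, a vector $x\in\Gamma$ is *$U$-consistent* if all its $k$-restrictions belong to $U$.

For $y\in U$, define the *envelope* $c_U(y)\in\Gamma$ as follows. Its $i$-th coordinate is the largest $a\ge y_i$ such that changing $y_i$ to $a$ gives a $U$-consistent vector, or $0$ if there is no such $a$. Thus the envelope collects, for each objective separately, the highest demand that can still accompany $y$.

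Algorithm 1 starts from all accepted vectors in $G$. It deletes a vector when it can fit a scaled copy of its envelope, and records the resulting mixture. When no deletion is possible, it lowers its guess $\tau$ of $h$. Finally, it selects at most $k$ recorded mixtures.

**Algorithm 1: PEEL-RRM**

**Input:** Objectives $f_1,\dots,f_d$; integer $k$
**Parameter:** Error $\lambda$; a $(\beta,T)$-fitter $F$
**Output:** A set $\mathcal S\subseteq\mathcal I$ with $|\mathcal S|\le kT$

1. Let $Y$ be the set of accepted vectors in $G$.
2. Set $U\leftarrow Y$, $Z\leftarrow\{F(0)\}$ and $\tau\leftarrow1$.
3. **While** $U\ne\emptyset$ and $\tau>0$:
   - **If** $v=\beta\tau\,c_U(y)$ is accepted for some $y\in U$, add $F(v)$ to $Z$ and delete that $y$ from $U$.
   - **Otherwise** set $\tau\leftarrow\tau-\lambda$.
4. For every $Q\subseteq Z$ with $1\le|Q|\le k$, compute the largest $\theta(Q)\in[0,1]$ such that $\theta(Q)\,Y\subseteq D(Q)$.
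5. Choose $Q$ with the largest $\theta(Q)$, and **return** the solutions that make up its vectors.

### Theoretical Analysis

For $x\in\mathbb R^d_+$, let
$$W(x)=\Big\{\mu\in\mathbb R^k_+:\sum_j\mu_jp_j\ge x\Big\}.$$
This set is nonempty because every coordinate is positive in some $p_j$. Let $\prec$ order $\mathbb R^k$ lexicographically by $(\sum_j\mu_j,\mu_1,\dots,\mu_k)$. The minimizers of $\sum_j\mu_j$ in $W(x)$ form a nonempty compact set, so $W(x)$ has a least element $\mu(x)$. These objects appear only in the analysis.

**Lemma 1.** *Every $x\in\mathbb R^d_+$ has a $k$-restriction $x'$ with $\mu(x')=\mu(x)$.*

*Proof.* Consider the convex set $B=\{\mu\in\mathbb R^k_+:\mu\prec\mu(x)\}$ and the halfspaces $H_i=\{\mu:\sum_j\mu_jp_{ji}\ge x_i\}$ for $i\in[d]$. They have no common point, although the halfspaces alone do. By Helly's theorem, $B\cap\bigcap_{i\in I}H_i=\emptyset$ for some $I$ with $|I|\le k$. Let $x'$ keep the coordinates in $I$. Then $W(x')$ contains $\mu(x)$ and misses $B$. ∎

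Next, we show that the loop cannot get stuck once its guess is at most $h$, whichever deletions it has already made.

**Lemma 2.** *If $\emptyset\ne U\subseteq Y$ and $0<\tau\le h$, then $\beta\tau\,c_U(y)\in K$ for some $y\in U$.*

*Proof.* Choose $y\in U$ with the greatest $\mu(y)$. Let $x\ge y$ be $U$-consistent. By Lemma 1, $\mu(x)=\mu(x')$ for some $x'\in U$, so $\mu(x)\preceq\mu(y)$. On the other hand, $W(x)\subseteq W(y)$ gives $\mu(x)\succeq\mu(y)$. Hence $\mu(x)=\mu(y)$, and $x\le\sum_j\mu_j(y)p_j$. Applying this to the vectors that define the envelope gives
$$c_U(y)\le\sum_j\mu_j(y)\,p_j.$$
Since $y$ is accepted, Eqs. (4) and (2) give $\beta hy\in D(\{p_1,\dots,p_k\})$. Thus $\sum_j\mu_j(y)\le1/(\beta h)$, and $\beta\tau c_U(y)$ is dominated by a convex combination of the $p_j$. ∎

For $x\in K$, let $x^+$ be $(1-\lambda)x$ with every coordinate rounded up to a multiple of $\nu$. By Eq. (3), $x^+\in K\cap\Gamma$. Its $k$-restrictions also lie in $K$, so by Eq. (4) it is $Y$-consistent. This lets us show that the recorded mixtures cover all of $K$.

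**Lemma 3.** *Let $\gamma=(1-\lambda)\beta^2(h-\lambda)$. After Line 3, every $x\in K$ has some $z\in Z$ with $z\ge\gamma x$.*

*Proof.* By Lemma 2 and Eq. (4), $\tau$ is never lowered once $\tau\le h$. Therefore $\tau>h-\lambda\ge0$ throughout, and the loop ends with $U=\emptyset$.

Consider the first time a $k$-restriction $y$ of $x^+$ is deleted. Just before this, $x^+$ is still $U$-consistent. For each $i$, changing $y_i$ to $x_i^+$ gives a vector whose $k$-restrictions are also $k$-restrictions of $x^+$. Hence $c_U(y)\ge x^+$. The vector recorded at this step is at least $\beta^2\tau c_U(y)\ge\gamma x$. ∎

We now combine these lemmas to bound the MRR and the complexity.

**Theorem 1.** *With a $(\beta,T)$-fitter, PEEL-RRM returns at most $kT$ solutions satisfying*
$$mrr(\mathcal S)\le1-\beta^3h^2+3\lambda.$$
*Let $N=(ed/(\alpha\lambda^2))^k$. The algorithm makes $O(Nd/\nu)$ fitter calls and takes $N^{O(k)}$ additional time.*

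*Proof.* Applying Lemma 3 to $p_1,\dots,p_k$ gives $Q_0\subseteq Z$ with $|Q_0|\le k$ and $\gamma p_j\in D(Q_0)$ for all $j$. By Eqs. (4) and (2),
$$\gamma\beta h\,Y\subseteq\gamma hK\subseteq D(Q_0).$$
So the chosen set $Q$ has $\theta:=\theta(Q)\ge\gamma\beta h$.

Fix $x\in K$. For each $i\in[d]$, consider the probability vectors $\pi$ on $Q$ with $\sum_{z\in Q}\pi_zz_i\ge\theta x_i^+$. These $d$ convex sets lie in an affine space of dimension at most $k-1$. Any $k$ or fewer of them intersect, because the corresponding $k$-restriction of $x^+$ belongs to $Y$. By Helly's theorem they all intersect, that is, $\theta x^+\in D(Q)$.

It follows that $(1-\lambda)\theta K\subseteq D(Q)\subseteq D(f(\mathcal S))$. By Eq. (1),
$$1-mrr(\mathcal S)\ge(1-\lambda)^2\beta^3h(h-\lambda)\ge\beta^3h^2-3\lambda.$$

A vector in $G$ is specified by at most $k$ of the $d\lfloor1/\nu\rfloor$ pairs consisting of a coordinate and a positive level. Thus $|G|\le(ed/(k\nu))^k=N$. For fixed $y$, neither $\tau$ nor any coordinate of $c_U(y)$ ever increases, so $y$ gives rise to $O(d/\nu)$ distinct targets. Computing an envelope takes $O(2^kd/\nu)$ lookups. Since $|Z|\le N+1$, Line 4 solves $N^{O(k)}$ linear programs, each with $O(k)$ variables and nontrivial constraints. ∎

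It remains to construct fitters. The first uses standard multiplicative weights (Arora, Hazan, and Kale 2012), as Chen et al. (2017) do for approximate oracles.

**Theorem 2.** *Given any $\alpha$-approximate oracle, PEEL-RRM can be implemented to return at most $k\lceil k\alpha^{-2}\lambda^{-4}\ln d\rceil$ solutions satisfying*
$$mrr(\mathcal S)\le1-\alpha^3h^2+12\lambda.$$
*For fixed $k,\alpha,\lambda$, it makes $O(d^{k+1}\log d)$ oracle calls and runs in time $d^{O(k^2)}$.*

*Proof.* Let $T=\lceil\ln d/(\alpha\lambda^2\nu)\rceil$. By Theorem 1, it suffices to build a $((1-3\lambda)\alpha,T)$-fitter that uses $T$ calls.

Given $v$, put $u=(1-\lambda)v+\nu\mathbf 1$. In round $t=1,\dots,T$, let
$$\psi_i=\exp\Big(-\lambda\nu\sum_{t'<t}f_i(X_{t'})/u_i\Big),\qquad w_i=\psi_i/u_i,\qquad X_t=\mathcal A(w).$$
Return $X_1,\dots,X_T$.

If $v\in K$, then $u\in K$ by Eq. (3), so $f_w(X_t)\ge\alpha\langle w,u\rangle=\alpha\sum_i\psi_i$. Each number $\lambda\nu f_i(X_t)/u_i$ lies in $[0,\lambda]$, and
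$$e^{-a}\le1-(1-\lambda)a\quad\text{for }a\in[0,\lambda].\tag{5}$$
Each round therefore multiplies $\sum_i\psi_i$ by at most $e^{-(1-\lambda)\lambda\nu\alpha}$. The sum starts at $d$, so for every $i$,
$$\frac1T\sum_t\frac{f_i(X_t)}{u_i}\ge(1-\lambda)\alpha-\frac{\ln d}{\lambda\nu T}\ge(1-2\lambda)\alpha.$$
Hence $F(v)\ge(1-2\lambda)\alpha u\ge(1-3\lambda)\alpha v$. ∎

Theorem 2 needs only nonnegativity of the objectives. Submodularity allows us to replace each mixture by a single solution. The two phases below, and the order of the budget, follow Udwani (2018) and Spaeh and Miyauchi (2025). We give a proof because our targets may be achievable only by mixtures.

**Theorem 3.** *Let the $f_i$ be monotone and submodular, and let $\mathcal I=\{X:|X|\le r\}$ with $r\ge2\lambda^{-3}d\ln d$. For fixed $k$ and $\lambda$, PEEL-RRM can be implemented in deterministic time polynomial in $n$ and $d$ to return at most $k$ solutions satisfying*
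$$mrr(\mathcal S)\le1-(1-1/e)^3h^2+6\lambda.$$

*Proof.* We normalize the objectives with the greedy algorithm, for which $\alpha=1-1/e$ (Nemhauser, Wolsey, and Fisher 1978). We construct a $(\beta,1)$-fitter with $\beta=1-1/e-2\lambda$. Since $\beta^3\ge(1-1/e)^3-3\lambda$, Theorem 1 then applies. We may assume $r<n$, as otherwise $V$ has zero regret.

Given $v$, ignore its zero coordinates and put $g_i=f_i/v_i$ and $\delta=\lambda^2/\ln d$. Start from the empty set. While some item increases by more than $\delta$ a function $g_i$ whose current value is below $1$, add that item. This ends with a set $A_0$ of size at most $d\lceil1/\delta\rceil\le\lambda r$.

Let $J=\{i:g_i(A_0)<1\}$. The objectives outside $J$ have met their targets. For $i\in J$, submodularity bounds all later marginal gains of $g_i$ by $\delta$. Define
$$m=r-|A_0|,\qquad\kappa=1-\frac{1-\lambda}{r},\qquad\eta_t=\frac\lambda\delta\,\kappa^{m-t},\qquad\Psi_t(A)=\sum_{i\in J}e^{\eta_t(1-g_i(A))}.$$
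For $t=1,\dots,m$, let $A_t=A_{t-1}\cup\{a\}$, with $a\in V$ chosen to minimize $\Psi_t(A_t)$. Return $A_m$.

Suppose $v\in K$. Then there is a random feasible set $X$ with $\mathbb E\,g_i(X)\ge1$ for all $i$, and by monotonicity we may take $|X|=r$. Let $a$ be uniform in $X$, and let $\Delta_i$ be its marginal gain for $g_i$ at $A_{t-1}$. Monotonicity and submodularity give $\mathbb E\Delta_i\ge(1-g_i(A_{t-1}))/r$. For $i\in J$ we have $0\le\eta_t\Delta_i\le\lambda$, so Eq. (5) yields
$$\mathbb E\,e^{-\eta_t\Delta_i}\le\exp\Big(-\frac{(1-\lambda)\eta_t}{r}\big(1-g_i(A_{t-1})\big)\Big).$$
Since $\kappa\eta_t=\eta_{t-1}$, we obtain $\mathbb E\,\Psi_t(A_{t-1}\cup\{a\})\le\Psi_{t-1}(A_{t-1})$. The minimizing item does at least as well. Consequently $\Psi_m(A_m)\le\Psi_0(A_0)\le de^{\eta_0}$, and for every $i\in J$,
$$1-g_i(A_m)\le\kappa^m+\frac{\delta\ln d}{\lambda}\le e^{-(1-\lambda)^2}+\lambda\le\frac1e+2\lambda.\qquad∎$$

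## Lower Bounds

We first examine the guarantee, the number of calls and the output size of Theorem 2 in the oracle model. We then show that the square of $h$ persists for explicitly given instances.

### Algorithms Based on Weighted Sums

A *weighted-sum algorithm* knows the objectives, learns about $\mathcal I$ only by calling $\mathcal A$ on weight vectors, and outputs some of the solutions that $\mathcal A$ returned. It may be adaptive, randomized and computationally unbounded. HS-RRM and the algorithm of Theorem 2 have this form.

We specify an instance by its set $P$ of value vectors, whose entries come from a fixed finite set $\Lambda$. To realize it, take $V=[d]\times\Lambda$, the modular objectives $f_i(X)=\sum_{a:(i,a)\in X}a$, and one feasible set $\{(i,x_i):i\in[d]\}$ for each $x\in P$. The objectives reveal nothing about $P$.

We use a standard indistinguishability argument (cf. Svitkina and Fleischer 2011). The set $P$ consists of fixed *visible* vectors and random *hidden* ones. The *null oracle* returns a best visible vector under a fixed tie-breaking rule, so a run against it is independent of the hidden vectors. The real oracle gives the same answer if that answer is $\alpha$-approximate. Otherwise it returns an optimum, and we call the query *revealing*. The two runs agree unless the null run contains a revealing query. By averaging, a failure probability proved for random $P$ also holds for some fixed $P$.

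**Theorem 4.** *Let $\alpha,h_0\in(0,1]$, $q=\lceil4/(\alpha h_0)\rceil$ and $k\ge q+2$. Consider a weighted-sum algorithm that makes at most $M\ge1$ calls and outputs at most $s\ge1$ solutions, where $s\lceil2\ln(8qM)\rceil\le d/8$. There are an instance with $mrr_k^*\le1-h_0$ and an $\alpha$-approximate oracle on which, with probability at least $3/4$,*
$$mrr(\mathcal S)\ge1-\alpha^3h_0^2.$$

*Proof.* Put $\rho=\lceil2\ln(8qM)\rceil$, $\xi=2/q\le\alpha h_0/2$ and $u=\alpha^2h_0^2\mathbf 1$. The visible vectors are:

- $\alpha b_i$ for each $i\in[d]$;
- $\alpha u$;
- for each $R\subseteq[d]$ of size $\rho$, the vector $x_R$ equal to $\alpha^2h_0$ on $R$ and to $\xi\alpha^2h_0$ elsewhere.

Assign each coordinate independently and uniformly to one of $A_1,\dots,A_q$, and choose $i^*\in[d]$ uniformly. The hidden vectors are $b_{i^*}$, $u$, and $\alpha h_0\mathbf 1_{A_j}$ for $j\in[q]$. There are at most $k$ of them. Moreover, $h_0$ times any visible vector is dominated by a hidden one. Hence $mrr_k^*\le1-h_0$.

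Fix a query $w$, and let $R$ index its $\rho$ largest entries. The null answer is always $\alpha$-approximate against $b_{i^*}$ and $u$. By comparison with $x_R$, the query can be revealing only if, for some $j$,
$$w(A_j)>w(R)+\xi\,w([d]\setminus R).\tag{6}$$
Let $t=\min_{i\in R}w_i$. If $t=0$, then Eq. (6) is impossible. Otherwise put $a_i=\min\{w_i/t,1\}$. We have
$$w(A_j)\le t\,a(A_j)+w(R)-\rho t,\qquad w([d]\setminus R)=t\,\big(a([d])-\rho\big).$$
So Eq. (6) implies $a(A_j)>(1-\xi)\rho+\xi\,a([d])$. Independence gives
$$\mathbb E\,e^{a(A_j)}\le e^{(e-1)a([d])/q}\le e^{\xi a([d])}.$$
By Markov's inequality, Eq. (6) has probability at most $e^{-\rho/2}\le1/(8qM)$ for each $j$. The null run thus contains a revealing query with probability at most $1/8$.

Every visible vector exceeds $\alpha^3h_0^2$ in at most $\rho$ coordinates. With probability at least $1-s\rho/d\ge7/8$, no output of the null run exceeds this value at $i^*$. Since $\mathrm{OPT}(b_{i^*})=1$, the claim follows. ∎

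The next theorem bounds the two resources from below.

**Theorem 5.** *The following hold for weighted-sum algorithms, with suitable exact oracles.*

*(a) Let $k\ge2$, $\sigma\in(0,1)$ and $m=\lfloor d/(k-1)\rfloor\ge1/\sigma$. If an algorithm makes at most $\frac14(\sigma m/e)^{\sigma(k-1)}$ calls, then on some instance with $mrr_k^*=0$ its MRR is at least $1-\sigma$ with probability at least $3/4$, regardless of its output size.*

*(b) For $d=2^m-1$ with $m\ge2$, there is an instance with $mrr_1^*<1/2$ on which every output of size less than $m$ has MRR $1$.*

*Proof.* (a) Split $[d]$ into $\ell=k-1$ blocks $B_j$ of size at least $m$. The vectors $\mathbf 1_{B_j}$ are visible. The only hidden vector is $\mathbf 1_I/(\sigma\ell)$, where $I$ contains an independent uniform element of each block. There are $k$ vectors in total, so $mrr_k^*=0$.

Scale a nonzero query so that $\max_jw(B_j)=1$. It is revealing only if $w(I)>\sigma\ell$. Let $c=\sigma m\ge1$. Since $c^a\le1+(c-1)a$ for $a\in[0,1]$,
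$$\mathbb E\,c^{w(I)}\le\big(1+(c-1)/m\big)^\ell\le e^{\sigma\ell}.$$
So a query is revealing with probability at most $(e/c)^{\sigma\ell}$. With probability at least $3/4$, the algorithm receives only visible vectors. For $w=\mathbf 1_I$, these have value $1$, while the optimum is $1/\sigma$.

(b) We use the usual integrality gap example for set cover (Vazirani 2001). Index the objectives by the nonzero points of $\mathbb F_2^m$. For each nonzero linear form, include its vector of $0/1$ values. Also include the average $(2^{m-1}/d)\mathbf 1$ of these vectors, which alone has MRR below $1/2$. An exact oracle never needs to return the average. Any set of fewer than $m$ linear forms has a common nonzero root, and the objective indexed by that root vanishes on the corresponding solutions. ∎

Taking $\sigma=1-1/k$ in part (a) shows that, for $\alpha=1$ and $\lambda<1/(12k)$, the guarantee of Theorem 2 requires $\Omega(d^{k-2})$ calls.

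In part (b), the average vector is optimal for uniform weights, so it is an admissible benchmark in the sense of Wang, Zheng, and Meng (2023). Consequently, the bound $1-\alpha^2h+O(\lambda)$ in their Theorem 1, which concerns $k$ output solutions, cannot hold for every oracle. This is why our Theorem 2 allows a longer list.

### Computational Hardness

We use the following case of the main theorem of Guruswami and Lee (2018). For all integers $q,C\ge2$, it is NP-hard to distinguish between two kinds of $q^2$-uniform hypergraphs:

- **Yes:** Some $q$-coloring of the vertices puts at least $q-1$ vertices of each color in every edge.
- **No:** Every $C$-coloring has a monochromatic edge.

**Theorem 6.** *For all rational $h_0,\epsilon\in(0,1)$, there is a $k$ such that, for every constant $s\ge k$, it is NP-hard to distinguish*
$$mrr_k^*\le1-h_0\qquad\text{from}\qquad mrr_s^*\ge1-h_0^2-\epsilon.$$
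*This holds for modular objectives under explicitly listed knapsack constraints, on instances with a polynomial-time $(1-\epsilon)$-approximate oracle and a polynomial-time $(1-\epsilon,1)$-fitter.*

*Proof.* Let $k=q=\lceil4/\epsilon\rceil$, $\xi=2/q$ and $C=s(q+1)$. Given a hypergraph on $[d]$, consider the pairs $(y,z)\in\mathbb R_+^d\times[0,h_0]^d$ with
$$y([d])\le1-h_0,\qquad z(E)\le(h_0^2+\xi)|E|\quad\text{for every edge }E.$$
The value vector of a pair is $y+z$. To obtain a set problem, represent each variable by $L$ items of size $1/L$. Here $L\ge2/(\epsilon h_0^2)$ is a constant integer such that $Lh_0$ and $Lh_0^2$ are integers. Setting $y_i=1-h_0$, $z_i=h_0$ and all other variables to zero shows that $\mathrm{OPT}(b_i)=1$.

In the Yes case, each color class $A_j$ occupies at most $2q-1\le\xi|E|$ vertices of an edge $E$. So the solution with $y=0$, and with $z$ equal to $h_0$ on $A_j$ and $h_0^2$ elsewhere, is feasible. Given any feasible $(y,z)$, mix these $q$ solutions with probabilities $\pi_j\ge y(A_j)/(1-h_0)$. At $i\in A_j$, the mixture has value
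$$h_0^2+(h_0-h_0^2)\pi_j\ge h_0^2+h_0y_i\ge h_0(y_i+z_i).$$
By Eq. (1), $mrr_k^*\le1-h_0$.

In the No case, take any $s$ feasible solutions. In each of them, the set $\{i:z_i>h_0^2+\xi\}$ contains no edge, and at most $q$ coordinates have $y_i>\xi$. These $s$ sets and at most $sq$ singletons cannot cover $[d]$, since a cover would give a $C$-coloring without a monochromatic edge. Some objective therefore has value at most $h_0^2+2\xi\le h_0^2+\epsilon$ in all $s$ solutions.

Finally, take any fractional feasible pair, mix in $(0,h_0^2\mathbf 1)$ with weight $\epsilon$, and round down to multiples of $1/L$. The rounding costs at most $2/L\le\epsilon h_0^2$ per objective, so every objective keeps a $1-\epsilon$ fraction of its original value. Linear programming followed by this rounding gives both the oracle and the fitter. ∎

On the same instances, Theorem 1 finds at most $k$ solutions with MRR at most $1-(1-\epsilon)^3h^2+3\lambda$ in polynomial time. The two bounds meet as $\epsilon$ and $\lambda$ tend to zero.

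## Conclusion

We showed that, for fixed $k$, one can compete with the best $k$ solutions in time polynomial in the number of objectives. For weighted-sum algorithms with polynomially many calls and logarithmic output size, the optimal guarantee is $\alpha^3h^2$, up to an arbitrarily small error, once $k\ge4/(\alpha h)+3$. For monotone submodular objectives with a large cardinality budget, $k$ solutions suffice to attain this guarantee with $\alpha=1-1/e$.

The results are theoretical, and the running time is high unless $k$ is small. It remains open whether the selection step can be done in time $d^{O(k)}$ with the same guarantee. It is also open whether Theorem 3 can be improved, since our lower bounds do not apply to a single cardinality constraint.
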